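# Convergence of Elo-type ratings when the ratings choose the matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldous proved that Elo-type ratings converge in distribution when opponents are paired uniformly at random. We treat schedules that depend on the current ratings, possibly discontinuously. We assume a slope condition on the update function, and connectivity, accessibility and piecewise Hölder conditions on the schedule. There is then a unique stationary distribution. It is approached in Wasserstein distance faster than any power of time, and exponentially fast if the connectivity is uniform. For discontinuous schedules we also require a smooth update function, and discontinuities given by smooth tests whose thresholds avoid a set of Hausdorff dimension zero. An example shows that thresholds cannot in general be unrestricted. For logistic Elo with at least three players, the exponent in our connectivity condition is best possible.

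## 1 Introduction

A rating is used both to summarize past results and to find a player's next opponent. Game servers look for opponents within a rating window, and club ladders pair neighbors in the standings. The data fed to the rating algorithm are then selected by the algorithm itself. Do the ratings still settle into an equilibrium that forgets where they started?

For uniformly random pairings the answer is the convergence theorem of Aldous [1, Theorem 2]; see also [2]. Cortez and Tossounian [4] obtained an exponential rate in the 2-Wasserstein distance, for bounded updates matched to the true win probabilities. Olesker-Taylor and Zanetti [13] gave rates for capped ratings under a fixed pairing distribution. Each of these proofs feeds the same matches and results to two rating vectors. As Aldous points out after his proof, that coupling is lost when the schedule depends on the ratings.

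The closest result for such schedules is due to Nozawa [12, Theorem 3.3]. He studies logistic Elo under a particular randomized batch rule, whose pairing probabilities are Lipschitz and positive. He proves uniqueness of the stationary distribution and Cesàro convergence. Zanetti [15] remarks that his methods for capped ratings can be adapted to sufficiently Lipschitz schedules.

We prove convergence of the time-$t$ distribution itself, with a rate, for a general class of update functions and schedules. The schedule may have three further features.

- It may make matches between distant groups extremely rare. We find how rare is too rare.
- It may be discontinuous, as a rating window is, provided its thresholds avoid a set of dimension zero.
- It may forbid most pairings, with the forbidden set changing over time, as a ladder does.

### 1.1 The model

There are $n\ge2$ players. Player $i$ beats $j$ with probability $p_{ij}=1-p_{ji}\in(0,1)$, and we put $p=\min p_{ij}$. This includes the model $p_{ij}=W(x_i-x_j)$ of [1], but no transitivity is needed. Ratings lie in $E=\{y\in\mathbb R^n:\sum y_i=0\}$, with Euclidean norm $|\cdot|$. When $i$ beats $j$, the amount $\Upsilon(y_i-y_j)$ passes from $j$ to $i$.

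We assume that $\Upsilon:\mathbb R\to(0,\infty)$ tends to $0$ at $+\infty$, that

$$0<\frac{\Upsilon(u)-\Upsilon(v)}{v-u}\le\kappa<1\qquad(u\ne v),\tag{1}$$

and that these slopes are bounded away from $0$ on compact sets. The last requirement also appears in [4]; the qualitative theorem of [1] does without it. *Logistic Elo* means $\Upsilon(u)=K/(1+e^u)$ with $0<K<4$.

A *round* is a possibly empty set of disjoint pairs of players. A *schedule* assigns to each $y\in E$ a probability distribution $q(y)=(q_M(y))$ on rounds. At each step we draw a round from $q(Y(t))$, play its matches independently, and update. This defines the *update process* $Y(t)$, with transition kernel $P$. A round *crosses* a set $A$ of players if one of its pairs has exactly one member in $A$.

### 1.2 The spread of a rating vector

Sort the coordinates of $y$ as $z_1\ge\dots\ge z_n$. For $1\le k<n$ put

$$g_k=z_k-z_{k+1},\qquad S_k=z_1+\dots+z_k,\qquad c_k=\tfrac12k(n-k),\qquad s_k=S_k/c_k.$$

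The *spread* is $V(y)=\max_k s_k$. Ratings equally spaced at distance $v$ have spread $v$, and $V(y)$ lies between two positive multiples of $|y|$.

The number $s_k$ is $2/n$ times the difference between the mean of the top $k$ ratings and the mean of the others. Hence

$$s_k\ge 2g_k/n,\qquad s_k\ge\min_j g_j.\tag{2}$$

With $S_0=S_n=0$ we have $g_k=2S_k-S_{k-1}-S_{k+1}\ge 2c_ks_k-(2c_k-1)V$. Since $1\le2c_k\le n^2$,

$$V-s_k\ge (V-g_k)/n^2.\tag{3}$$

In particular, $s_k=V$ forces $g_k\ge V$.

Finally put $G(v)=\int_0^v du/\Upsilon(u)$. This function is convex, and for logistic Elo it equals $(e^v+v-1)/K$. An integral of this kind appears in Shah's study [14] of how fast ratings can be inflated.

## 2 Rating-dependent schedules

### 2.1 Three conditions

Call a function $h$ on $E$ *tame* if, for some $C,\chi>0$,
$$|h(y)-h(y')|\le Ce^{C|y|}|y-y'|^\chi\quad\text{whenever }|y-y'|\le1.$$

**(R) Regularity.** There are $m\ge0$ tame $C^\infty$ *tests* $\phi_l:E\to\mathbb R$, *thresholds* $\theta_l\in\mathbb R$, and tame schedules $q^\sigma$, $\sigma\in\{0,1\}^m$, such that
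$$q(y)=q^{\sigma(y)}(y),\qquad \sigma(y)=\big(1\{\phi_l(y)\ge\theta_l\}\big)_{l\le m}.$$
If $m\ge1$, we also require $\Upsilon\in C^\infty$.

**(C) Connectivity.** There is a nonincreasing $\varepsilon:[0,\infty)\to(0,1]$ such that, at each $y$, each nonempty proper set of players is crossed with probability at least $\varepsilon(V(y))$. For some $\alpha\in(0,1)$,
$$\log(1/\varepsilon(v))=o(G(\alpha v))\quad\text{as }v\to\infty.$$
We speak of the *uniform case* when $\varepsilon$ is constant.

**(A) Accessibility.** There is a family $\mathcal F$ of rounds, whose pairs together form a connected graph on the players, such that one of the following holds.

(a) The function $\min_{M\in\mathcal F}q_M$ has positive infimum on every ball.

(b) $\Upsilon$ is bounded, and this function has positive infimum on some balls of arbitrarily large radius.

### 2.2 The stationary distribution

Write $\mathcal W_\nu$ for the Wasserstein distance of order $\nu\in[1,\infty)$.

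**Theorem 1.** *Fix $n$, $(p_{ij})$ and $\Upsilon$ as in section 1.1, and fix $(\phi_l)$ and $(q^\sigma)$ as in (R). There is a set $\mathcal N\subset\mathbb R$ of Hausdorff dimension zero with the following property. Suppose that no threshold lies in $\mathcal N$ and that (R), (C), (A) hold. Then the update process has a unique stationary distribution $\pi$, and for every $y\in E$ and $\nu\ge1$,*
$$\mathcal W_\nu(P^t(y,\cdot),\pi)=O(t^{-j})\quad\text{for every }j.$$
*In the uniform case the bound is $O(e^{-ct})$, with $c>0$ independent of $y$. In both cases, from every initial state, $t^{-1}\sum_{s<t}h(Y(s))\to\int h\,d\pi$ a.s. for bounded continuous $h$.*

When $m=0$ there are no thresholds, and nothing is excluded.

**Corollary 2.** *For logistic Elo, the conclusions of Theorem 1 hold for the following schedules. The rate is exponential in (ii)–(iv).*

*(i) Gaussian matching. One pair is drawn, with weights $\exp(-(y_i-y_j)^2/\tau)$, where $\tau>0$.*

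*(ii) A window. One pair is drawn, with weight $1$ if $|y_i-y_j|<\Delta$ and a fixed positive weight otherwise. Here $\Delta$ lies outside a set of dimension zero.*

*(iii) A ladder. Players are ordered by $y_i+h_i$, with ties broken by label, and a uniformly chosen adjacent pair plays. Here the fixed offsets have differences $h_j-h_i$, $i<j$, outside a set of dimension zero.*

*(iv) The batch rule of [12].*

*Proof.* In (i) the schedule is tame and positive, and we can take $\log(1/\varepsilon(v))=O(1+v^2)$. In (ii) and (iii) use the tests $y_i-y_j$; the connectivity is uniform. The window satisfies (A)(a). The ladder satisfies (A)(b), because the region where the order is fixed contains arbitrarily large balls. In (iv), Lemma 2.4 of [12] gives (R) with $m=0$ and (A)(a), and Lemma 2.2(ii) there gives (C) with $\varepsilon=1/(4n)$. ∎

For logistic Elo, (C) allows crossing probabilities of order $\exp(-e^{\beta V})$ for every $\beta<1$. The exponent $1$ is critical.

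**Theorem 3.** *Take logistic Elo, $n\ge3$ and $\beta>1$. There is a tame schedule, giving each pair probability at least $n^{-2}\exp(-e^{\beta V(y)})$, for which $V(Y(t))\to\infty$ a.s. from every initial state. In particular there is no stationary distribution.*

Nor can $\mathcal N$ be deleted from Theorem 1.

**Proposition 4.** *There is an example satisfying section 1.1, (R) with $m=1$, uniform (C), and (A), in which two initial states lead to different limit distributions.*

### 2.3 The idea of the proof

The process is a random iteration with place-dependent probabilities. For maps that contract on average and probabilities with a suitable modulus of continuity, the theory is classical [3, 11]. Our last step, which repeats a coupling attempt until one succeeds forever, follows that literature and [8]. Rank cuts, and the replay of one chain's matches from another initial state, are both used in [12]. For discontinuous probabilities, an existence result is given in [10]. Genericity in the parameters is a familiar theme for deterministic piecewise contractions [7], including exceptional sets of dimension zero [6].

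There are two further ingredients here. The first is a Lyapounov function built from $G$ and the $s_k$, which reaches the critical exponent. The second handles thresholds. Two nearby rating vectors can be scheduled very differently if a threshold separates them, so we must show that the ratings are seldom exponentially close to a threshold. Sard's theorem shows that visits near a typical threshold have small density. This lets us compare the process, at a small exponential cost, with one that does not depend on the exact threshold. For that process a covering argument suffices.

## 3 Proof of the convergence theorem

A *letter* $a$ is a round together with its results, and $f_a:E\to E$ is the corresponding update. For a word $w=a_1\cdots a_t$ put $f_w=f_{a_t}\circ\dots\circ f_{a_1}$, also written $f_{1:t}$. A *trajectory* consists of a state $y$, an arbitrary infinite word, and the points $y_t=f_{1:t}(y)$. Sections 3.2 and 3.3 use only section 1.1 and (C).

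### 3.1 Background: negligible sequences

Call a sequence *negligible* if it is $O(t^{-j})$ for every $j$. In the uniform case the word will instead mean $O(e^{-ct})$ for some $c>0$. Either class is closed under sums, tail sums, positive powers, polynomial factors and linear changes of time. We write $b_t$ for a negligible sequence that may change from line to line.

**Lemma 5.** *(a) Let $X_1,X_2,\dots\ge0$ be adapted. Suppose that, given the past, each is stochastically dominated by a fixed variable $X$ with negligible tail. If $\mu>\mathbb EX$, then $\mathbb P(X_1+\dots+X_t>\mu t)$ is negligible. If $N$ has an exponential tail, then $X_1+\dots+X_N$ has negligible tail.*

*(b) Let $Z_t\ge1$ be adapted, with $Z_0$ constant. Suppose its drift before a stopping time $\tau$ is at most $-cZ_t^{1-\gamma}$, where $0<c<1$ and $0\le\gamma<1$. Then $\mathbb P(\tau>t)$ is at most $Z_0(c\gamma t)^{-1/\gamma}$ if $\gamma>0$, and at most $Z_0(1-c)^t$ if $\gamma=0$.*

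*Proof.* (a) The sum is dominated by a sum of independent copies of $X$. Apply the Marcinkiewicz–Zygmund inequality, or Chernoff's bound in the uniform case. For the random sum, split according to whether $N>t/\mu$.

(b) This is a standard drift argument; compare [9]. For $\gamma>0$, the function $z\mapsto(z^\gamma+c\gamma t)^{1/\gamma}$ is increasing and concave, and $(z-cz^{1-\gamma})^\gamma\le z^\gamma-c\gamma$. So $(Z_t^\gamma+c\gamma t)^{1/\gamma}$, stopped at $\tau$, is a supermartingale. For $\gamma=0$ use $(1-c)^{-t}Z_t$. ∎

### 3.2 A Lyapounov function

Put $u_0=\Upsilon(0)$. Choose $g_*\ge3u_0$ such that $n\Upsilon(g_*)\le u_0/2$ and $d-\Upsilon(-d)\ge u_0$ for all $d\ge g_*$.

**Lemma 6.** *A round raises each $S_k$ by at most $nu_0$. Suppose $g_k\ge g_*$, and let $A$ be the top $k$ players. Then:*

- *$S_k$ is unchanged if the round does not cross $A$;*
- *$S_k$ rises by at most $n\Upsilon(g_k)$ in any case;*
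- *$S_k$ falls by at least $u_0/2$ if there is an upset, meaning that a player outside $A$ beats a player in $A$.*

*Proof.* Apply the matches one at a time, and recall that $S_k$ is the largest sum over a set of $k$ players. In a match with gap $d\ge0$, the transfer is at most $u_0$ if the favorite wins. Otherwise it lies in $[u_0,u_0+\kappa d]$. Thus the pair's sum is preserved, and both new ratings are within $u_0$ of the interval between the old ones. This proves the first assertion.

Now let $g_k\ge g_*$, and first apply all matches other than upsets. The set $A$ is still on top, by a gap of at least $u_0$. Its sum has grown by at most $n\Upsilon(g_k)\le u_0/2$, and is unchanged if no match crossed it.

Next apply one upset, in which $i\notin A$ beats $j\in A$ across a gap $d\ge g_*$. The transfer lies in $[u_0,d-u_0]$. Let $S$ be the value of $S_k$ just before this match. The sum over $A$ becomes at most $S-u_0$. A $k$-set containing $i$ but not $j$ had sum at most $S-d$, so now has sum at most $S-u_0$. Every other $k$-set already had sum at most $S-u_0$, and does not gain. So $S_k$ falls by at least $u_0$.

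Further upsets leave both new ratings between the old ones, and therefore cannot raise $S_k$. ∎

Fix $\alpha'\in(\alpha,1)$ and put $\xi=(1-\alpha')/(2n^2)$. Call $k$ *wide* if $g_k\ge\alpha'V$. When $V=V(y)$ is large, Lemma 6 and (3) show that the values $s_k'$ after any round satisfy

$$s_k'\le s_k+2n\Upsilon(\alpha'V)\ \text{ if $k$ is wide},\qquad s_k'\le(1-\xi)V\ \text{ otherwise}.\tag{4}$$

So the upward jumps of $V$ are bounded, and tend to zero as $V\to\infty$. Consequently

$$|f_{1:t}(y)|=o(t),\quad\text{uniformly over words and over $y$ in a bounded set.}\tag{5}$$

Choose $\zeta>0$ with $(1-p)e^{2n\zeta}<1-p/2$, and define
$$\Phi(y)=\sum_{k=1}^{n-1}\exp\big(\zeta G(\alpha s_k(y))\big).$$

**Lemma 7.** *There are $c,C>0$ such that $P\Phi\le\Phi-c\,\varepsilon(V)\Phi+C$.*

*Proof.* Since $P\Phi$ is locally bounded, we may take $V$ large. Put $H=\exp(\zeta G(\alpha V))$, so that $H\le\Phi\le nH$.

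Let $k$ be wide. Its term is unchanged unless the round crosses the top $k$ players. Condition on a round that does. By (4) we have $\alpha s_k'\le\alpha'V$, so
$$G(\alpha s_k')-G(\alpha s_k)\le (s_k'-s_k)^+/\Upsilon(\alpha'V)\le2n.$$
With probability at least $p$ there is an upset, and $s_k$ falls by at least $u_0/n^2$. By (2), $s_k\ge2\alpha'V/n$. Since $G'\to\infty$, an upset therefore multiplies the term by a factor tending to $0$ as $V\to\infty$. The conditional expected factor is thus at most $1-p/2$.

An index with $s_k=V$ is wide by (3), and its top set is crossed with probability at least $\varepsilon(V)$. By (4) and convexity of $G$, the term of an index that is not wide is at most $H^{1-\xi}$ after the round. Hence
$$P\Phi-\Phi\le-\tfrac p2\varepsilon(V)H+nH^{1-\xi}.$$
By (C), $\varepsilon(V)=H^{-o(1)}$, so the first term dominates. ∎

In particular,

$$\mathbb E_y\Phi(Y(t))\le\Phi(y)+Ct.\tag{6}$$

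Also $\varepsilon(V)\Phi\ge c_\gamma\Phi^{1-\gamma}$ for each $\gamma\in(0,1)$, and for $\gamma=0$ in the uniform case. Fix a closed ball $Q$ outside which $c\,\varepsilon(V)\Phi\ge4C$. Let $\tau_1$ be the hitting time of $Q$, and let $\tau_2$ be the first time that two independent copies are both in $Q$. Lemma 5(b), applied to $\Phi(Y)$ and to $\Phi(Y)+\Phi(Y')$, gives

$$\mathbb P_y(\tau_1>t)\le\Phi(y)b_t,\qquad \mathbb P_{y,y'}(\tau_2>t)\le(\Phi(y)+\Phi(y'))b_t.\tag{7}$$

### 3.3 Contraction

Call a word *connected* if its pairs form a connected graph on all the players.

**Lemma 8.** *Every $f_a$ is nonexpansive. If $w$ is connected, then on each bounded set $f_w$ has Lipschitz constant less than $1$.*

*Proof.* Apply the same result of a match between $i$ and $j$ to two states with difference $\delta$. The difference becomes
$$\delta-\omega(\delta_i-\delta_j)(e_i-e_j),$$
where $\omega$ is a slope from (1); take $\omega=\kappa$ if $\delta_i=\delta_j$. As in [1], this lowers $|\delta|^2$ by $2\omega(1-\omega)(\delta_i-\delta_j)^2$.

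For initial states in a bounded set, all the slopes along $w$ lie in an interval $[\omega_0,\kappa]$ with $\omega_0>0$. A product of these linear maps preserves $|\delta|$ only if none of them moves $\delta$. For connected $w$ and $\delta\in E$, this forces $\delta=0$. Compactness of the unit sphere and of $[\omega_0,\kappa]$ finishes the proof. ∎

Call $s$ a *contraction time* of a trajectory if $y_s\in Q$ and $a_{s+1}\cdots a_{s+n}$ is connected. Choose $\lambda<1$ that serves in Lemma 8 for all connected words of length $n$ on the closed $1$-neighborhood of $Q$. If $j$ disjoint blocks beginning at contraction times are complete by time $t$, then

$$f_{1:t}\text{ is $\lambda^j$-Lipschitz on the unit ball about }y_0.\tag{8}$$

Call $s$ *$L$-covered* if there is a contraction time in $[s-L,s]$.

**Lemma 9.** *Fix an initial state $y$.*

*(a) For each $\eta>0$ there is $L$ such that, outside an event of negligible probability, all but $\eta t$ of the times $s<t$ are $L$-covered.*

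*(b) There is $\rho<1$ such that, outside an event of negligible probability, $f_{1:t}$ is $\rho^t$-Lipschitz on the unit ball about $y$.*

*Proof.* During $n$ rounds started in $Q$ the ratings remain in a fixed bounded set. While the graph of pairs played is disconnected, (C) gives each round a chance, bounded below, of joining two components. So these $n$ rounds form a connected word with probability bounded below.

Repeatedly wait until the process is in $Q$ and then watch $n$ rounds. Let $U_1<U_2<\cdots$ be the ends of the trials that produce a connected word. By (7) and Lemma 5(a), $U_1$ has negligible tail, and the differences $X_j=U_{j+1}-U_j$ are conditionally dominated by one variable $X$ with negligible tail.

Each $U_j-n$ is a contraction time. So the number of uncovered times before $t$ is at most
$$U_1+\sum_{j\le t}X_j1\{X_j>L-n\}.$$
Choose $L$ with $\mathbb E[X;X>L-n]<\eta/2$ and apply Lemma 5(a). This proves (a).

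For (b) take $\eta=1/2$. Outside the exceptional event there are at least $t/(2L+2)$ contraction times before $t$. They supply at least $t/(n(2L+2))-1$ disjoint completed blocks, and (8) applies. ∎

### 3.4 A point that can be approached from everywhere

**Lemma 10.** *There is a countable set $\mathcal Y\subset E$, depending only on $n$, $(p_{ij})$ and $\Upsilon$, with the following property. For each schedule satisfying (C) and (A) there is $y_*\in\mathcal Y$ such that, for every bounded set $B$ and every $r>0$, some $t$ satisfies*
$$\inf_{y\in B}\mathbb P_y(|Y(t)-y_*|<r)>0.$$

*Proof.* A *guide* is a trajectory that uses only rounds of $\mathcal F$ and has times $t_j\to\infty$ with two properties: the states $y_{t_j}$ converge to a point $y_*$, and the same connected word begins at each $t_j$. By Lemma 8, along the letters of a guide, $f_{1:t_j}\to y_*$ uniformly on bounded sets. We will fix countably many guides and let $\mathcal Y$ consist of their limit points $y_*$.

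*Case (A)(a).* The constant schedule that is uniform on $\mathcal F$ satisfies (C). By Lemma 9 it has a trajectory with infinitely many contraction times. Passing to a subsequence of those times makes it a guide. Fix one for each $\mathcal F$. Under the given schedule, each initial segment of its word has probability bounded below on $B$, as required.

*Case (A)(b).* Put $K=\sup\Upsilon$ and fix a target $z\in E$. In this paragraph and the next two, $V,s_k,g_k$ refer to $y-z$. A *steering move* is made as follows. Choose $k$ with $s_k=V$, and choose a round crossing a set of $k$ largest coordinates of $y-z$. Let each match be won by the player with the smaller coordinate in $y-z$, breaking ties arbitrarily. Put
$$R_0=2K+n^2(2nK+1),\qquad R_1=R_0+2nK.$$

Any round raises each $s_k$ by at most $2nK$. Consider a steering move with $V\ge R_0$. If $g_k<2K$, then (3) gives $s_k'\le V-1$. If $g_k\ge2K$, the top $k$ coordinates remain on top. Then $s_k$ does not rise, and it falls if their set is crossed. It follows that steering never takes $V$ above the larger of $R_1$ and its initial value. For initial states in $B$ the trajectory therefore stays in a fixed bounded set, and each fall just described is at least some $b\in(0,1]$.

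Suppose that $V$ starts at $v$ and remains at least $R_0$ for $n$ steering moves. An index with $s_k\le v-b$ keeps that property. The chosen index has $g_k\ge V\ge2K$, so it acquires the property. Hence $V\le v-b$ after these moves. There is thus a number $t_0$, depending on $B$ and $z$, such that any $t_0$ steering moves from $B$ end with $V(y-z)\le R_1$.

For each $\mathcal F$ and each rational $z$, construct a guide from $z$ by alternating two operations. First play a fixed word containing each round of $\mathcal F$ once. Then steer, using rounds of $\mathcal F$, until $V(y-z)\le R_1$. This trajectory satisfies $V(y_t-z)\le R_1+2nK|\mathcal F|$, so it is indeed a guide. By nonexpansion, its word keeps every initial state with $V(y-z)\le R_1$ in a ball about $z$ whose radius does not depend on $z$.

By (A)(b), we can choose a rational $z$ such that the rounds of $\mathcal F$ have probabilities bounded below on this ball. From $y\in B$, make $t_0$ steering moves and then follow the guide. By (C), each steering move can be chosen to have probability bounded below, uniformly over $y\in B$. ∎

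### 3.5 The exceptional thresholds

This section is needed only when $m\ge1$. We define $\mathcal N=\mathcal N_1\cup\mathcal N_2\cup\mathcal N_3$ without reference to the actual thresholds.

**Exact hits.** Let $\mathcal N_1$ be the countable set of values $\phi_l(f_w(y_*))$, where $y_*\in\mathcal Y$ and $w$ is a finite, possibly empty, word.

**Critical values.** Take a test $\phi_l$ and words $w_0,\dots,w_j$, with $j\ge0$, and put $\psi_i=\phi_l\circ f_{w_i}$. Consider the points at which $\psi_0=\dots=\psi_j$ and the gradients $\nabla(\psi_i-\psi_0)$, $1\le i\le j$, are linearly independent. They form a smooth manifold $Z$. Let $\mathcal N_2$ be the union, over these countably many choices, of the critical values of $\psi_0|_Z$.

Federer's form of Sard's theorem [5, Theorem 3.4.3] says that the critical values of a real $C^k$ function on an open subset of $\mathbb R^d$, $d\ge1$, have zero $(d/k)$-dimensional Hausdorff measure. Our functions are $C^\infty$, and a zero-dimensional $Z$ is countable. So $\mathcal N_2$ has dimension zero.

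**Points of concentration.** Let $J=J_1\times\dots\times J_m$ be a product of closed intervals with rational endpoints. Put
$$E_J=\{y:\phi_l(y)\in J_l\text{ for some }l\}.$$
Outside $E_J$, all threshold vectors in $J$ give the same schedule. Define a *comparison chain* that uses this schedule outside $E_J$ and a uniformly random letter inside $E_J$.

For $y_*\in\mathcal Y$ and $l\le m$, let $\mu_t$ be the law of $\phi_l$ at time $t$ for the comparison chain started at $y_*$. For $\gamma>0$, let $\mathcal N(\gamma)$ be the union, over $J$, $y_*$, $l$ and rational $\rho\in(0,1)$, of the sets
$$\{x:\ \mu_t[x-\rho^t,x+\rho^t]\ge\rho^{\gamma t}\text{ for infinitely many }t\}.$$

For fixed $t$, at most $\rho^{-\gamma t}$ intervals satisfying this inequality can be disjoint. So their centers are covered by at most $\rho^{-\gamma t}$ intervals of length $4\rho^t$. Summing over $t$ shows that $\dim_H\mathcal N(\gamma)\le\gamma$. The sets $\mathcal N(\gamma)$ decrease as $\gamma\downarrow0$, and their intersection $\mathcal N_3$ has dimension zero.

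Now suppose that no $\theta_l$ lies in $\mathcal N$, and put $D(y)=\min_l|\phi_l(y)-\theta_l|$.

**Lemma 11.** *For each $y$ and $\eta>0$ there is $r>0$ such that*
$$\mathbb P_y\big(\#\{s<t:D(Y(s))\le r\}>\eta t\big)$$
*is negligible.*

*Proof.* It is enough to treat one test $\phi$, with threshold $\theta$, and to prove the assertion with $2\eta$ in place of $\eta$. Take $L$ from Lemma 9(a). *Mark* a time $s$ if it is $L$-covered and $|\phi(y_s)-\theta|\le r$. We claim that, for small enough $r$ and all large $t$, no trajectory has more than $\eta t$ marks before time $t$. Together with Lemma 9(a), this proves the lemma.

Suppose instead that there are such trajectories with $r\to0$ and $t\to\infty$. For each of them let $I(s)$ count the marks before $s$. As in the rising sun lemma, choose an integer $s_0\in[0,t]$ minimizing $I(s)-\eta s/2$. Then
$$I(s_0+s)-I(s_0)\ge\eta s/2\qquad(0\le s\le t-s_0).$$
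Moreover $I(s_0)\le\eta t/2$, so $t-s_0>\eta t/2$. Taking $s=1$ shows that $s_0$ is marked.

Shift each trajectory, with its marks, to start at $s_0$. States at marked times lie in a fixed bounded set, since they are at most $L$ rounds from $Q$. Pass to a subsequence along which the initial state converges and each letter and each mark is eventually constant.

The limit trajectory, from a state $x$, has infinitely many marks $t_0<t_1<\cdots$. At these times its states are bounded and satisfy $\phi=\theta$ exactly. Since $Q$ is closed, each mark $t_i\ge L$ is still $L$-covered. So there are infinitely many contraction times, and by (8) the derivative of $f_{1:t}$ at $x$ tends to zero.

Put $\psi_i=\phi\circ f_{1:t_i}$. Then $\psi_i(x)=\theta$ for every $i$, and $\nabla\psi_i(x)\to0$. Therefore
$$\nabla\psi_0(x)=-\lim_{i\to\infty}\nabla(\psi_i-\psi_0)(x)$$
lies in the span of the vectors $\nabla(\psi_i-\psi_0)(x)$. Select a basis of this span from among these vectors. The corresponding manifold $Z$ contains $x$, and $\nabla\psi_0(x)$ is normal to it. So $\theta\in\mathcal N_2$, a contradiction. ∎

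**Lemma 12.** *For $y_*\in\mathcal Y$ and $0<\rho<1$, the sequence $\mathbb P_{y_*}(D(Y(t))\le\rho^t)$ is negligible.*

*Proof.* By increasing $\rho$ we may assume it rational. Choose $\gamma$ so that no $\theta_l$ lies in $\mathcal N(\gamma)$. Let $N$ be the number of letters, and choose $\eta>0$ with $N^\eta\rho^\gamma<1$. Take $r$ from Lemma 11, and a rational box $J$ containing $(\theta_l)$ with sides shorter than $r$. Then $E_J\subset\{D\le r\}$.

Consider a word of length $t$ whose trajectory from $y_*$ is in $E_J$ at most $\eta t$ times before time $t$. Its probability is at most $N^{\eta t}$ times its probability under the comparison chain. All other words together have negligible probability, by Lemma 11. Since no $\theta_l$ lies in $\mathcal N(\gamma)$, for large $t$ we obtain
$$\mathbb P_{y_*}(D(Y(t))\le\rho^t)\le b_t+mN^{\eta t}\rho^{\gamma t}.\qquad∎$$

### 3.6 Proof of Theorem 1

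**One coupling attempt.** Take $y_*$ from Lemma 10. Run a reference process $Y^*$ from $y_*$, and let $f_{1:t}$ be formed from its letters. For $0<r\le1$ define
$$e_t(r)=\mathbb E\sup_{|y-y_*|\le r}\big\|q(f_{1:t}(y))-q(Y^*(t))\big\|_{TV}.$$

We first show that $e_t(1)$ is negligible. Outside the event in Lemma 9(b), the two states in this formula are within $\rho^t$ of each other. By (5) and tameness, there is $\rho_1<1$ such that, for large $t$, each $\phi_l$ and each $q^\sigma$ differs between them by less than $\rho_1^t$. By Lemma 12, outside a further negligible event, the two states have the same sign vector $\sigma$. This proves the claim.

For fixed $t$, the state $Y^*(t)$ takes finitely many values. Each is a continuity point of $q$, because the thresholds avoid $\mathcal N_1$. Thus $e_t(r)\to0$ as $r\to0$. By dominated convergence we can fix $r$ with $\sum_te_t(r)\le1/4$.

Suppose $Y$ and $Y'$ start within $r$ of $y_*$. At each step draw the letter of $Y^*$, and couple the letter of each of $Y,Y'$ maximally to it. Let $T$ be the first round in which the three letters are not all equal. Call this an *attempt*, which fails at time $T$. We have $\mathbb P(T=t+1)\le2e_t(r)$. With Lemma 9(b) this gives, uniformly in the two initial states,

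$$\mathbb P(T=\infty)\ge\tfrac12,\qquad \mathbb P(t<T<\infty)\le b_t,\qquad \mathbb P\big(T>t,\ |Y(t)-Y'(t)|>2\rho^t\big)\le b_t.\tag{9}$$

**Repeated attempts.** Start $Y,Y'$ at arbitrary $y,y'$, and run them independently until both are in $Q$. Let $t_1$ be supplied by Lemma 10 for $Q$ and $r$. Now repeat the following cycle.

1. Run the two processes independently for $t_1$ rounds.
2. If both are within $r$ of $y_*$, make an attempt with a fresh reference process, and continue it until it fails.
3. Run them independently until both are in $Q$.

Each of $Y,Y'$ is an update process. By Lemma 10 and (9), each cycle has conditional probability bounded below of remaining in step 2 forever.

Let $X$ be the length of a cycle, and let $T'$ be the time within it at which step 3 begins. By (6), (7) and (9),
$$\mathbb P(2t<X<\infty)\le\mathbb P(t<T'<\infty)+b_t\sum_{s\le t}2\big(\max_Q\Phi+Cs\big).$$
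This is negligible, uniformly over initial states in $Q\times Q$. By (7) and Lemma 5(a), the starting time $U$ of the everlasting attempt satisfies
$$\mathbb P(U>t)\le(\Phi(y)+\Phi(y'))b_t.$$
Now sum the last bound in (9) over attempts starting at times $s\le t/2$. We obtain

$$\mathbb P\big(|Y(t)-Y'(t)|>2\rho^{t/2}\big)\le(\Phi(y)+\Phi(y'))b_t,\tag{10}$$

where $b_t$ does not depend on $y,y'$.

**The limit.** By (5), $|Y(t)-Y'(t)|=O(t)$ deterministically. So (10) makes $\mathbb E|Y(t)-Y'(t)|^\nu$ negligible for each $\nu$. Take $y'=f_a(y)$ and average over the first letter $a$. This shows that $\mathcal W_\nu(P^t(y,\cdot),P^{t+1}(y,\cdot))$ is negligible. By completeness of Wasserstein space, $P^t(y,\cdot)$ converges at the stated rate to a distribution $\pi$. By (10), $\pi$ does not depend on $y$.

The chain need not be Feller, so stationarity requires an argument when $m\ge1$. Lemma 11 and the portmanteau theorem show that for each $\eta>0$ there is $r>0$ with $\pi(D<r)\le\eta$. Hence $\pi(D=0)=0$. For bounded continuous $h$, the function $Ph$ is therefore bounded and continuous $\pi$-almost everywhere. Letting $t\to\infty$ in $P^{t+1}h(y)=P^t(Ph)(y)$ gives $\pi P=\pi$. If $\mu$ is any stationary distribution, then $\mu=\mu P^t\to\pi$, which proves uniqueness.

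Being unique, $\pi$ is ergodic. For bounded Lipschitz $h$, Birkhoff's theorem gives a state $y'$ from which the time averages of $h$ converge a.s. to $\int h\,d\pi$. By (10) and Borel–Cantelli, $|Y(t)-Y'(t)|\to0$ a.s., so the same holds from every $y$. A countable convergence-determining family of such $h$ gives the assertion for all bounded continuous $h$. ∎

**Discussion.** Nozawa's theorem includes the logistic endpoint $K=4$, where $\kappa=1$. Under (A)(a) our proof covers this too. The strict inequality $\kappa<1$ was used twice. It gave $d-\Upsilon(-d)\to\infty$, which is automatic for bounded $\Upsilon$, and it gave strict contraction in Lemma 8.

For the latter, replace connected words of length $n$ by words that play each round of $\mathcal F$ twice in succession. By (A)(a) these have probability bounded below on $Q$. In the Jacobian, two successive matches of one pair, with slopes $\omega,\omega'\in(0,1]$, act as one match with slope $\omega+\omega'-2\omega\omega'$. This lies in $(0,1)$ unless $\omega=\omega'=1$. That would require the pair's gap to be zero before both matches, which is impossible. Compactness again gives strict contraction on balls, and the rest is unchanged.

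## 4 The two counterexamples

### 4.1 Proof of Theorem 3

The schedule almost always picks a nearly closest pair. Put
$$\varepsilon_0(v)=\exp(-e^{\beta v}),\qquad \delta(v)=p\big(1-e^{-\Upsilon(v+1)/n^2}\big),\qquad g=\min_kg_k.$$
With probability $\varepsilon_0(V)<1/2$, choose a uniform pair; call this a *free* match. Otherwise choose a pair with weights
$$\big(g+\delta(V)-|y_i-y_j|\big)^+.$$
These weights are Lipschitz, and their sum is at least $\delta(V)\ge ce^{-V}$. Since $\varepsilon_0$ is also Lipschitz, the schedule is tame. It has the required lower bound on pair probabilities.

**A supermartingale.** We claim that when $V\ge2$, a non-free match does not increase $e^{-V}$ in expectation. Take $k$ with $s_k=V$, and let $A$ be the top $k$ players. If the match does not cross $A$, the new spread $V'$ is at least $V$.

If it does cross $A$, write $\delta=\delta(V)$. By (2) and (3), the gap $d$ of the pair satisfies
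$$V\le d<g+\delta\le V+\delta.$$
Thus $g>V-\delta>1$ and $d<2g$, so the two players are adjacent in the standings. Since $n\ge3$, there is another index $k'$ whose top set is not crossed. Whatever the result, $V'\ge s_{k'}\ge g>V-\delta$. With probability at least $p$ the favorite wins, and then $V'\ge V+\Upsilon(V+1)/n^2$. Hence
$$\mathbb E\,e^{-(V'-V)}\le e^\delta\big(1-p+pe^{-\Upsilon(V+1)/n^2}\big)=e^\delta(1-\delta)\le1.$$

**Climbing one level.** Suppose $V<v+1$. With probability at least $p/n^2$, the next match is a non-free match between a closest adjacent pair, won by the higher-placed player. Their gap is $g\le V$, so this raises $\sum_kS_k$ by at least $\Upsilon(v+1)$. Now $0\le\sum_kS_k\le n^3V$. Therefore
$$N_v=\lceil n^3(v+1)/\Upsilon(v+1)\rceil=O(ve^v)$$
consecutive such matches force $V$ to reach $v+1$. Put
$$T_v=N_v\lceil v(n^2/p)^{N_v}\rceil=\exp(O(ve^v)).$$

For a large integer $v$, begin *stage $v$* at a state with $V\ge v$. The stage succeeds when $V\ge v+1$. It fails if, before that, $V$ falls below $v-\sqrt v$, or $T_v$ rounds elapse, or a free match occurs. We bound these three possibilities by the supermartingale, by repeated blocks of $N_v$ rounds, and by a union bound, respectively. The probability of failure is at most
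$$e^{-\sqrt v}+e^{-v}+T_v\exp\big(-e^{\beta(v-\sqrt v)}\big).$$

Since $\beta>1$, this is summable in $v$. So there is $v_0$ such that, from any state with $V\ge v_0$, all the stages $v_0,v_0+1,\dots$ succeed with probability at least $1/2$. On that event $V\to\infty$. From any other state, the level $v_0$ is reached with probability at least $(p/n^2)^{N_{v_0}}$. Thus $\inf_y\mathbb P_y(V\to\infty)>0$, and Lévy's zero–one law shows that the probability is always $1$. ∎

### 4.2 Proof of Proposition 4

Take $n=2$ and $p_{12}=1/2$, and follow $d=y_1-y_2$. A win for player 1 sends $d$ to $f(d)=d+2\Upsilon(d)$. A loss sends it to $-f(-d)$.

Set $\Upsilon(u)=e^{-u}/4$ for $u\ge0$, so that $1/2\le f'<1$ there. For $k\ge0$ let $d_k=f^k(1)$ and $I_k=f^k([0.95,1.05])$. Since $f(0.95)>1.05$, these intervals are disjoint, and they tend to infinity. We can therefore choose a smooth $\psi$ with $|\psi'|\le1/2$, with $\psi(d_k)=0$, and with $\psi'>0$ on every $I_k$. Set
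$$\Upsilon(-u)=\tfrac12\big(u+1-\psi(u)\big)\qquad(u\ge0.9).$$
The slope in (1) between $-0.9$ and $0$ then lies in $[0.75,0.81]$. So we can complete $\Upsilon$ smoothly with $-0.9\le\Upsilon'<0$. Note that $f(-u)=1-\psi(u)$ for $u\ge0.9$.

Use the following schedule. If $d\ge1$, the two players meet. Otherwise they meet with probability $1/2$, and the round is empty with probability $1/2$. Conditions (R), uniform (C) and (A) hold.

Start at $d=1.05$ or at $d=0.95$. The process remains in $\bigcup_k\pm I_k$, so we can write it as a center $\pm d_k$ plus an offset. A win for the leader sends the center from $\pm d_k$ to $\pm d_{k+1}$, and an upset sends it to $\mp1$. The offset keeps its strict sign, never grows in size, and shrinks by at least half at each upset. So it tends to zero a.s.

The centers form an irreducible aperiodic Markov chain. Observed only at matches, this chain has stationary weight $2^{-k}$ at $\pm d_k$. The mean holding time is $2$ at negative centers and $1$ at $d_k$ for $k\ge1$. At the center $1$, it is $1$ for a positive offset and $2$ for a negative offset. So both initial states lead to limit distributions, but the limiting mass at $d=1$ is $1/6$ from $1.05$ and $2/7$ from $0.95$. ∎

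## 5 Future work

The set $\mathcal N$ is very small, but our proof does not decide whether a prescribed threshold belongs to it. Corollary 2 covers almost every choice of ladder offsets, however tiny, but says nothing about $h=0$.

**Problem.** For logistic Elo, does the conclusion of Theorem 1 hold for the ladder without offsets, and for every window width?

**Problem.** For logistic Elo with crossing probabilities at least of order $\exp(-Ce^{V})$, which constants $C$ guarantee a stationary distribution for every tame schedule?
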